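# When Can a Noisy Ranking Improve the Sample Complexity of Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical labels are often scarce, while rankings are cheap but partly wrong. Xu, Balakrishnan, Singh and Dubrawski (2020) studied the estimation of a Hölder function from $m$ labels and a ranking of $n$ points with normalised Kendall error $\nu$. They left the minimax risk open: their upper bound scales as $\sqrt\nu$ and their lower bound as $\nu^2$. We determine the risk up to constant factors for all $m\le n$, all $\nu$, every dimension $d$ and every smoothness $s\in(0,1]$. Neither earlier bound is tight. Except for univariate Lipschitz functions, the ranking improves the supervised rate exactly when $\nu=o(m^{-s/(2s+d)})$. As Zhu et al. (2024) do for proxy preferences, we write the target as a low-dimensional adapter of the proxy. We then show that this adapter is automatically stable at most ranks, and use the labels to repair the remaining errors. The resulting estimator does not need to know $\nu$ or the input distribution.

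## 1 Introduction

Consider learning to mark essays. An examiner can mark a few hundred of them. A language model can rank a million, although it puts some pairs in the wrong order. If the ranking were exact, the mark would be an increasing function of the rank, and the examiner would only have to teach us that univariate function. For an inexact ranking we must ask: *how wrong can the ranking be before it stops saving labels, and what is it worth until then?*

Xu et al. (2020) formalised this question for $s$-Hölder functions of $d$ variables. They proved that the minimax squared error $\mathfrak M$ satisfies

$$
m^{-2/3}+n^{-2s/d}+\min\{\nu^2,m^{-\frac2{d+2}}\}\ \lesssim\ \mathfrak M\ \le\ \tilde O\Big(m^{-2/3}+n^{-2s/d}+\min\{\sqrt\nu,m^{-\frac{2s}{2s+d}}\}\Big),
$$

and pointed out the gap in $\nu$ (their Section 2.3). To our knowledge, these are still the best bounds for the problem.

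We close the gap, and describe our solution in terms from preference learning. Zhu et al. (2024) show that, under suitable conditions, a target which shares its level sets with a proxy is a low-dimensional Lipschitz *adapter* of that proxy. Expert data then pay only for the covering number of the adapters. A noisy ranking violates their conditions twice: its level sets are partly wrong, and the adapter can be arbitrarily steep. Small rank errors matter only where the adapter is steep. We bound the number of such ranks sharply, and this determines the rate.

Write $\delta=m^{-s/(2s+d)}$, so that $\delta^2$ is the rate from labels alone. For Lipschitz functions and $\nu\le\delta$, ranking errors add the following terms to $m^{-2/3}+n^{-2/d}$.

| Result | Cost of ranking errors |
|---|---|
| Lower bound of Xu et al. | $\delta^2(\nu/\delta)^2$ |
| Upper bound of Xu et al. | $\min\{\sqrt\nu,\delta^2\}$, times logarithms |
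| **Exact rate, inputs filling the cube** | $\delta^2(\nu/\delta)^{d/(2d-1)}$ |
| **Exact rate, worst input distribution** | $\delta^2(\nu/\delta)^{d/(2d+3)}$ |

This paper makes three contributions.

- We find the minimax rate, with no logarithmic gap, for both kinds of input distribution. For $s<1$ a further regime appears, whose hard instances are Cantor staircases.
- We give one estimator that attains both rates. For inputs filling the cube, a polynomial-time variant loses only logarithms.
- We deduce the exact rate for noisy pairwise comparisons in every dimension.

## 2 Preliminaries

**Inputs and labels.** Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on $[0,1]^d$. For an independent, uniformly random set $S\subseteq[n]$ of size $m$, we observe $Y_i=f(X_i)+\xi_i$, $i\in S$, with independent standard Gaussian noise. We write $\|u\|_P^2=\int u^2\,dP$ and $\|u\|_n^2=\frac1n\sum_i u(X_i)^2$. The latter norm also applies to vectors in $\mathbb R^n$. The empirical measure is $P_n$.

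**True and proxy rankings.** A true ranking $\pi$ is a permutation of $[n]$ such that $\pi(i)<\pi(j)$ implies $f(X_i)\le f(X_j)$. The learner sees the inputs, the labels and a proxy ranking $\tilde\pi$.

**Notation.** Throughout,
$$h=m^{-1/(2s+d)},\qquad \delta=h^s,\qquad\text{so that}\quad h^{-d}=m\delta^2 .$$
The symbols $\lesssim$ and $\asymp$ hide constants depending only on the parameters $d,s,L,M$ below, and on $p_{\min},p_{\max}$ when Condition 3 is assumed.

## 3 Conditions on the Proxy Ranking and the Target

A true ranking describes the sublevel sets of $f$ on the sample. The first condition asks the proxy to describe nearly the same sets.

**Condition 1 (Approximately shared level sets).** Given the inputs, $\tilde\pi$ is independent of $S$ and of the label noise, and
$$\frac1{n^2}\sum_{i,j\in[n]}\mathbf 1\{(\pi(i)-\pi(j))(\tilde\pi(i)-\tilde\pi(j))<0\}\le\nu. \tag{1}$$

Subject to this, $\tilde\pi$ may be chosen adversarially with knowledge of $f$ and the inputs. In the essay example, the model may have systematic biases, but it does not see which essays the examiner marks. The analysis of Xu et al. uses the same independence.

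**Condition 2 (Smoothness).** For some $s\in(0,1]$, $f$ belongs to
$$\mathcal F=\{f:[0,1]^d\to[-M,M]\ :\ |f(x)-f(x')|\le L\|x-x'\|_2^s\}.$$

Hölder functions on a subset of the cube extend to the cube with the same constants, so this covers smaller domains too. We always assume Conditions 1 and 2, and define
$$\mathfrak M(P)=\inf_{\hat f}\ \sup_{f,\tilde\pi}\ \mathbb E\|\hat f-f\|_P^2 .$$
The infimum is over possibly randomised estimators, which may know $P$ and $\nu$. The last condition is used only where stated.

**Condition 3 (Full support).** $P$ has a density with values in $[p_{\min},p_{\max}]$ on all of $[0,1]^d$, where $p_{\min}>0$.

In the example, this says that every intermediate between a poor essay and a good one occurs. Xu et al. prove their lower bound for the uniform distribution on the cube, but their model also allows densities supported on a subset. The two cases turn out to have different rates.

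## 4 Adapting $\tilde\pi$ to $f$

The construction has three steps.

1. We factor $f$ through the true ranking and a monotone adapter.
2. We show that the adapter is stable at most ranks, so that feeding it the proxy ranking causes few large errors.
3. We limit those errors with a coarse approximation of $f$ that is cheap to describe.

### 4.1 Factorising $f$ through the ranks

Fix the inputs and the proxy, and index the points so that $\tilde\pi(i)=i$. Let $f_i=f(X_i)$, and let $g_1\le\dots\le g_n$ be the same numbers in sorted order. Then
$$f_i=g_{\pi(i)}.$$
We call $g$ the *adapter*. Applied to the proxy, it predicts $g_i$ at $X_i$.

Let $D_i=|\pi(i)-i|/n$. At least $nD_i$ points are ordered differently relative to $i$ by the two rankings. Hence, as in Diaconis and Graham (1977),
$$\frac1n\sum_iD_i\le\nu. \tag{2}$$

### 4.2 The adapter is stable at most ranks

For $u>0$, define the *margin* of rank $i$ and the *error tail* by
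$$w_i(u)=\min\Big\{\tfrac{|j-i|}n:\ \big|\lfloor g_j/u\rfloor-\lfloor g_i/u\rfloor\big|\ge2\Big\},\qquad T(u)=\tfrac1n\#\{i:|f_i-g_i|\ge u\},$$
with $\min\emptyset=\infty$. A Lipschitz adapter would have all margins at least of order $u$. A small margin requires a band of values that contains few points. On the cube, the thinnest bands can occur only near the extremes of $f$.

**Lemma 1 (Volume of a band).** *Let $f\in\mathcal F$ and $[t,t+u]\subseteq[\min f,\max f]$. Put $A=\min\{t+u-\min f,\ \max f-t\}$. Then*
$$\operatorname{vol}\{x:t<f(x)<t+u\}\gtrsim u^{1/s}A^{(d-1)/s}.$$

*Proof.* See Appendix A.

Define
$$V_0(u)=\Big(\frac\nu u\Big)^{1/2},\qquad V_1(u)=\Big(\frac{\nu^{d-1+s}}{u^d}\Big)^{1/(2d-2+s)},\qquad a_0=\frac{\log(2n)}n .$$
Let $V(u)=\min\{V_0(u),V_1(u)\}+a_0/u$ if $d\ge2$, and $V(u)=V_0(u)+a_0/u$ if $d=1$. Every power of $u$ in $V$ has exponent in $[-1,-1/2]$. Therefore
$$uV(u)\text{ is nondecreasing and }\sqrt u\,V(u)\text{ is nonincreasing.} \tag{3}$$

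**Proposition 2 (Few ranks are unstable).**

*(a) For any inputs, $T(u)\lesssim V_0(u)$ for all $u>0$.*

*(b) Under Condition 3, there is an event of probability at least $1-1/n$, determined by $f$ and the inputs, on which the following holds. For each $u>0$ there is $a>0$ with*
$$\frac\nu a\le V(u),\qquad \frac1n\#\{i:w_i(u)\le la\}\lesssim l^2V(u)\quad\text{for all }l\ge1 .$$
*On this event, $T(u)\lesssim V(u)$ for all $u>0$.*

*Proof.* See Appendix A.

### 4.3 Model Parametrisation and Learning

The squared error of the adapter alone is $\int_0^{2M}2uT(u)\,du\lesssim\sqrt\nu$. This is the earlier bound, and it is dominated by large $u$. We remove that part of the integral by clipping.

A *candidate* consists of an adapter $\gamma\in\mathbb R^n$, an *anchor* $\theta\in\mathbb R^n$ and a tolerance $\tau$. Its prediction $F_i$ is obtained by clipping $\gamma_i$ to $[\theta_i-\tau,\theta_i+\tau]$, and then to $[-M,M]$.

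Call the anchor *valid* if $|\theta_i-f_i|\le\tau$ for all $i$. In that case both intervals contain $f_i$, so
$$|F_i-f_i|\le|\gamma_i-g_i|+\min\{|g_i-f_i|,2\tau\}.$$
Squaring and averaging gives
$$\|F-f\|_n^2\le2\|\gamma-g\|_n^2+4\int_0^{2\tau}uT(u)\,du. \tag{4}$$

**Stage 1.** Without using the labels, we build a finite list of candidates and give each a description length.

*Adapters.* Let $\Gamma$ be an $m^{-1/3}$-cover, in $\|\cdot\|_n$, of the nondecreasing vectors in $[-M,M]^n$. Uniformly bounded monotone functions have $L_2$ entropy $O(1/\epsilon)$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). So we can take $\log|\Gamma|\lesssim m^{1/3}$.

*Smooth anchors.* Let $\Lambda=\lceil\log_2(2m)\rceil$. For $\tau\in\{2^{-j}:0\le j\le\Lambda\}$, let $\Theta_\tau$ be a $\tau$-cover of $\mathcal F$ in the supremum norm with $\log|\Theta_\tau|\lesssim\tau^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Each member, evaluated at the inputs, is an anchor with tolerance $\tau$ and length $\log((\Lambda+1)|\Theta_\tau|)$.

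*Block anchors.* Partition the cube into cells of side $1/\lceil1/h\rceil$. From each of the $N$ occupied cells, choose one input uniformly at random as its representative. List the cells by the proxy ranks of their representatives. Let $\mathcal Z=\{\lfloor y/\delta\rfloor:|y|\le M\}$. A block anchor is specified by:

- a partition of this list into $K$ consecutive blocks;
- a base level in $\mathcal Z$ and a trust level in $\{1,\dots,\Lambda\}$ for each block, inherited by each of its cells $c$ as $\beta_c$ and $l_c$;
- an integer offset $k_c$ for each cell, with $\beta_c+k_c\in\mathcal Z$.

The anchor equals $\delta(\beta_c+k_c)$ on cell $c$ and has tolerance $(2+Ld^{s/2})\delta$. Its length is
$$K\log(2N|\mathcal Z|\Lambda)-\sum_c\log\rho_{l_c}(k_c),\qquad\text{where }\ \rho_l(0)=1-2^{-l},\quad \rho_l(k)=\frac{2^{-l}}{4k^2}\ \ (k\ne0).$$
Thus a trusted block is almost free when it has no exceptions, while exceptions are cheap in an untrusted block.

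The length $\ell(F)$ of a candidate is the length of its anchor plus $\log(2|\Gamma|)$. There are at most $(N|\mathcal Z|\Lambda)^K$ ways to specify $K$ blocks with their levels, and $\sum_k\rho_l(k)\le1$. Hence
$$\sum_Fe^{-\ell(F)}\le1. \tag{5}$$

**Stage 2.** With the list frozen, we use the labels to select
$$\hat F\in\arg\min_F\ \sum_{i\in S}(Y_i-F_i)^2+4(1+M^2)\,\ell(F).$$
We output a function $\hat f\in\mathcal F$ minimising $\|\hat f-\hat F\|_n$. This last step is a convex quadratic program in the $n$ values, followed by a Hölder extension.

## 5 Convergence Rates Analysis

### 5.1 From Description Lengths to Risk

Two lemmas reduce the upper bounds to finding one accurate candidate with a short description.

**Lemma 3 (Selection).** *Conditionally on the inputs, the proxy and Stage 1,*
$$\mathbb E\|\hat F-f\|_n^2\le\min_F\Big\{4\|F-f\|_n^2+16(1+M^2)\frac{\ell(F)}m\Big\}.$$

**Lemma 4 (Extension).** *For every $P$,*
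$$\mathbb E\|\hat f-f\|_P^2\lesssim\mathbb E\|\hat F-f\|_n^2+n^{-2s/d}+\frac{\log(2n)}n .$$

*Proofs.* See Appendix B.

### 5.2 Minimax Rates

The following results hold for all $1\le m\le n$, $\nu\in[0,1]$, $d\ge1$ and $s\in(0,1]$.

**Theorem 5 (Minimax risk under full support).** *For every $P$ satisfying Condition 3,*
$$\mathfrak M(P)\asymp m^{-2/3}+n^{-2s/d}+\delta^2\min\left\{1,\ \Big(\frac\nu\delta\Big)^{1/2},\ \Big(\frac{\nu^{d-1+s}}{\delta^d}\Big)^{\frac1{2d-2+s}}\right\}.$$

**Theorem 6 (Minimax risk for the worst input distribution).**
$$\sup_P\mathfrak M(P)\asymp m^{-2/3}+n^{-2s/d}+\delta^2\min\left\{1,\ \Big(\frac\nu\delta\Big)^{\frac d{2d+3s}}\right\}.$$
*The supremum may be taken over all distributions on the cube, or only over uniform distributions on subsets of volume at least $1/2$.*

*Proofs.* See Appendices C.1–C.3.

The estimator of Section 4.3 attains both upper bounds. It does so even if (1) holds only in expectation, which lets us treat comparisons.

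**Corollary 7 (Noisy comparisons).** *Suppose that, instead of a ranking, we observe one comparison for each pair $i<j$, equal to $\mathbf 1\{f(X_i)>f(X_j)\}$ with probability at least $1/2+\lambda$. Given the inputs, the comparisons are independent of each other, of $S$ and of the label noise. For fixed $\lambda>0$ and every $P$, the minimax risk is $O(m^{-2/3}+n^{-2s/d})$. This is tight under Condition 3.*

*Proof.* See Appendix C.4.

For Lipschitz functions, Xu et al. obtained this rate up to logarithms when $d\ge4$.

**Proposition 8 (Polynomial time).** *Under Condition 3 with $p_{\min}$ known, a polynomial-time estimator attains the rate of Theorem 5 with $m$ replaced by $m/\log(2m)$. It does not use $\nu$.*

*Proof.* See Appendix C.5.

**Discussion.** Unless $d=s=1$, the first two terms of each rate are $o(\delta^2)$ as $m\to\infty$. Both theorems then say that the risk is $o(\delta^2)$ if and only if $\nu=o(\delta)$. The earlier upper bound guaranteed an improvement only for $\nu\ll\delta^4$.

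In the essay example, the ranking becomes useful once its fraction of misordered pairs is small compared with the root mean squared error achievable from the examiner's marks alone.

## 6 Related Work

**Learning with ordinal information.** The model and the terms $m^{-2/3}+n^{-2s/d}$ are due to Xu et al. (2020). Their estimator already fits a monotone function of the rank, and guards against a bad ranking by choosing globally between this fit and a supervised one. Our improvement comes from correcting the fit locally. We also remove their logarithmic factors, even at $\nu=0$. The $O(n)$ inversion bound behind Corollary 7 is known from noisy sorting (Braverman and Mossel, 2009; Mao, Weed and Rigollet, 2018).

**Adapting a proxy.** From Zhu et al. (2024) we take the framing in terms of shared level sets and adapters. Their analysis, like ours, accounts for expert samples by covering numbers. They assume exact agreement of level sets and a Lipschitz adapter. Proposition 2 replaces both assumptions in our setting. Other models linking a source to a target by a low-dimensional map appear in Du et al. (2017), Reeve, Cannings and Samworth (2021), and Su, Zhou and Huang (2026). These works use source labels or numerical predictions rather than a ranking with bounded Kendall error.

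**Techniques.** Clipping one estimate to an interval around another goes back to Efron and Morris (1971), and Cai and Pu (2024) use it for nonparametric transfer. Lemma 3 is a version of complexity regularisation (Barron, 1991). Block anchors adapt codes for piecewise i.i.d. sources (Willems, 1996). Lemma 4 uses the standard dyadic transport argument (see Weed and Bach, 2019), with doubled capacity at each sample point.

## 7 Conclusion

We have determined the minimax risk of Hölder regression from a few labels and a noisy ranking. The cost of ranking errors is governed by the number of ranks at which the adapter is steep. A bounded range limits this number for every input distribution, and the geometry of the cube limits it further.

Our results concern $s\le1$ and randomly placed labels. Higher smoothness, actively chosen labels, and a polynomial-time estimator with no logarithmic loss remain open.

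## A Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Let $t'=t+u/2$. Since $A\ge u$, both $t'-\min f$ and $\max f-t'$ are at least $A/2$.

Put $R=(A/(4L))^{1/s}/\sqrt d$. We have $R\le1$, because $A\le\max f-\min f\le Ld^{s/2}$. Choose axis-parallel cubes $Q_-,Q_+\subseteq[0,1]^d$ of side $R$ containing a minimiser and a maximiser of $f$, respectively. The oscillation of $f$ on each is at most $A/4$. Thus $f\le t'-u/4$ on $Q_-$ and $f\ge t'+u/4$ on $Q_+$.

Write $Q_+=Q_-+z$. For each $x\in Q_-$, the segment $[x,x+z]$ lies in the unit cube. It has a subsegment along which $f$ passes from $t'-u/4$ to $t'+u/4$ while staying between these values. That subsegment has length at least $(u/(2L))^{1/s}$.

The projection of $Q_-$ onto $z^\perp$ contains a ball of radius $R/2$. Fubini's theorem now gives volume $\gtrsim u^{1/s}R^{d-1}$. ∎

**Proof of Proposition 2.**

**Step 1. Small margins lie next to thin bands.** Call $I_k=[ku,(k+1)u)$ *$a$-thin* if it lies in $[\min f,\max f]$ and contains at most $an$ of the values $g_j$. We claim that
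$$\frac1n\#\{i:w_i(u)\le a\}\le2a\cdot\#\{a\text{-thin bands}\}. \tag{6}$$

Suppose that $j$ witnesses $w_i(u)\le a$. Let $i_-<i_+$ be $i$ and $j$ in increasing order, and set $k=\lfloor g_{i_-}/u\rfloor+1$. Then $g_{i_-}<ku$ and $g_{i_+}\ge(k+1)u$. Since $i_+-i_-\le an$, the band $I_k$ is $a$-thin.

With $r_k=\#\{j:g_j<ku\}$ we also have $i_-\le r_k<i_+$. For a given $k$, this leaves at most $2\lfloor an\rfloor$ possibilities for $i$, which proves (6).

**Step 2. From margins to errors.** If $|f_i-g_i|\ge2u$, then taking $j=\pi(i)$ shows that $w_i(u)\le D_i$. By (2) and Markov's inequality, for every $a>0$,
$$T(2u)\le\frac1n\#\{i:w_i(u)\le a\}+\frac\nu a. \tag{7}$$
There are at most $2M/u$ thin bands. For $\nu>0$, taking $a=\sqrt{\nu u}$ in (6) and (7) proves (a). For $\nu=0$ we have $T=0$.

**Step 3. Empirical and population masses.** With probability at least $1-1/n$, every interval $I$ satisfies
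$$P(f\in I)\le2P_n(f\in I)+64a_0. \tag{8}$$
This is trivial if $64a_0\ge1$. Otherwise, represent the i.i.d. values of $f$ as a quantile transform of i.i.d. uniform variables. Split $[0,1]$ into equal bins of length $b\in[16a_0,32a_0]$.

There are at most $n$ bins. By Chernoff's bound, each holds at least $nb/2$ of the uniform variables, except with probability $e^{-nb/8}\le(2n)^{-2}$. The preimage of $I$ is an interval of length $P(f\in I)$, so it contains bins of total length at least $P(f\in I)-2b$. This gives (8).

**Step 4. Counting thin bands.** Assume (8), $d\ge2$ and $a\ge a_0$. An $a$-thin band has probability at most $66a$. By Lemma 1 and Condition 3, it is contained in one of the two intervals of length $O((a^s/u)^{1/(d-1)})$ at the ends of $[\min f,\max f]$. Bands have width $u$, so (6) yields
$$\frac1n\#\{i:w_i(u)\le a\}\lesssim\phi(a):=\frac au\min\Big\{1,\Big(\frac{a^s}u\Big)^{1/(d-1)}\Big\}.$$

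Choose
$$a=\max\Big\{(\nu u)^{1/2},\ (\nu^{d-1}u^d)^{1/(2d-2+s)},\ a_0\Big\}.$$
For $\nu>0$ the first two entries are $\nu/V_0(u)$ and $\nu/V_1(u)$, so $\nu/a\le V(u)$. This is also true for $\nu=0$. We next bound $\phi(a)$ according to which entry is largest.

- If it is the first, then $\phi(a)\le a/u=\nu/a$.
- If it is the second, then $\phi(a)\le(a/u)(a^s/u)^{1/(d-1)}=\nu/a$.
- If it is the third, then $\phi(a)\le a_0/u$.

In every case $\phi(a)\le V(u)$. Also $\phi(la)\le l^2\phi(a)$ for $l\ge1$, because $s/(d-1)\le1$.

For $d=1$, use $\phi(a)=a/u$ and $a=\max\{\sqrt{\nu u},a_0\}$ instead. This proves the first assertion of (b). The second follows from (7) and (3). ∎

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $t=1/(4+4M^2)$. For a candidate $F$, put $\Delta_i=F_i-f_i$ and
$$Z(F)=\sum_{i\in S}(\Delta_i^2-2\xi_i\Delta_i).$$
Then $\hat F$ minimises $tZ(F)+\ell(F)$, and $\mathbb EZ(F)=m\|F-f\|_n^2$. Since $t\le1/4$, integrating over the noise gives
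$$\mathbb E_\xi\, e^{-tZ(F)}=e^{-(t-2t^2)\sum_S\Delta_i^2}\le e^{-\frac t2\sum_S\Delta_i^2}.$$

By Condition 1, $S$ is conditionally uniform. The expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). We have $t\Delta_i^2/2\le1/2$, and $e^{-x}\le1-x/2$ on $[0,1]$. Therefore
$$\mathbb Ee^{-tZ(F)}\le\Big(1-\frac t4\|F-f\|_n^2\Big)^m\le e^{-tm\|F-f\|_n^2/4}.$$

Summing over candidates and using (5),
$$\mathbb E\exp\Big\{\frac{tm}4\|\hat F-f\|_n^2-tZ(\hat F)-\ell(\hat F)\Big\}\le1 .$$
Jensen's inequality and the optimality of $\hat F$ give, for each $F$,
$$\frac{tm}4\,\mathbb E\|\hat F-f\|_n^2\le tm\|F-f\|_n^2+\ell(F).\qquad∎$$

**Proof of Lemma 4.** We transport $P$ to a measure $P'\le2P_n$. Let $\mathcal Q_j$ be the partition into dyadic cubes of side $2^{-j}$, and let $J=\lfloor(\log_2n)/d\rfloor$. For $j=J,J-1,\dots,0$, match within each cube of $\mathcal Q_j$ as much as possible of the still unmatched parts of $P$ and $2P_n$.

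After level $j$, the total mass matched inside $Q\in\mathcal Q_j$ is $\min\{P(Q),2P_n(Q)\}$. The unmatched mass of $P$ is therefore
$$U_j=\sum_{Q\in\mathcal Q_j}(P(Q)-2P_n(Q))_+ ,$$
and $U_0=0$. For $p>0$ we have $(p-2q)_+\le(p-q)^2/p$. Each summand thus has expectation at most $1/n$, so $\mathbb EU_j\le2^{jd}/n$.

Mass matched at level $j$ moves by at most $\sqrt d\,2^{-j}$. The transport cost $W$ for the cost function $\|x-x'\|_2^{2s}$ satisfies
$$\mathbb EW\le d^s\Big(2^{-2sJ}+\sum_{j<J}2^{-2sj}\,\mathbb EU_{j+1}\Big)\lesssim n^{-2s/d}+\frac{\log(2n)}n .$$

The function $\hat f-f$ is $s$-Hölder with constant $2L$. Integrating over the coupling gives
$$\|\hat f-f\|_P^2\le4\|\hat f-f\|_n^2+8L^2W .$$
Finally, $\|\hat f-f\|_n\le2\|\hat F-f\|_n$ because $f\in\mathcal F$. ∎

## C Convergence Rates Proofs

In C.1 and C.2 we condition on the inputs and the proxy, and let $\nu$ be the realised left side of (1). The resulting bounds are concave and nondecreasing in $\nu$, so Jensen's inequality removes the conditioning. By Lemma 4 and $\log(2n)/n\lesssim m^{-2/3}$, it suffices to bound $\mathbb E\|\hat F-f\|_n^2$. We always choose $\gamma\in\Gamma$ with $\|\gamma-g\|_n\le m^{-1/3}$.

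### C.1 Upper bound in Theorem 6

Each $\Theta_\tau$ contains a valid anchor. Inequality (4), Proposition 2(a), the bound $T\le1$ and Lemma 3 give
$$\mathbb E\|\hat F-f\|_n^2\lesssim m^{-2/3}+\min\{\tau^2,\sqrt\nu\,\tau^{3/2}\}+\frac{\tau^{-d/s}}m. \tag{9}$$

Taking $\tau\asymp\delta$ always bounds the last two terms by $O(\delta^2)$.

If $\nu\ge m^{-2}$, we may instead take $\tau\asymp(m\sqrt\nu)^{-2s/(2d+3s)}\in[1/m,1]$. This bounds them by a constant times
$$\nu^{\frac d{2d+3s}}m^{-\frac{3s}{2d+3s}}=\delta^2(\nu/\delta)^{\frac d{2d+3s}}.$$
If $\nu<m^{-2}$, then $\tau=1$ bounds them by $2/m$. ∎

### C.2 Upper bound in Theorem 5

By (9), the error is $O(m^{-2/3}+\delta^2)$. This settles the case $d=s=1$, where $\delta^2=m^{-2/3}$. Assume from now on that $s<d$. We show that the error is also $O(m^{-2/3}+\delta^2V(\delta))$.

**Step 1. A good event.** There are $\lceil1/h\rceil^d\le2^dm\delta^2$ cells. Each has expected count $\gtrsim n/(m\delta^2)\ge\delta^{-2}$, and $\delta^{-2}$ is a positive power of $m$. By Chernoff's bound, with probability $1-O(1/m)$ every cell contains $\gtrsim n/(m\delta^2)$ inputs.

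We work on the intersection of this event with that of Proposition 2(b). The complement contributes $O(M^2/m)$ to the risk.

**Step 2. A valid block anchor.** Take $a$ from Proposition 2(b) at $u=\delta$, and write $w_i=w_i(\delta)$. For each rank $i$, set
$$\beta_i=\lfloor g_i/\delta\rfloor,\qquad l_i=\min\{\lceil w_i/a\rceil,\Lambda\}.$$
Let $k_i=\lfloor f_i/\delta\rfloor-\beta_i$ if this number has absolute value at least $2$, and let $k_i=0$ otherwise.

Give each cell the triple $(\beta_i,l_i,k_i)$ of its representative. Let the blocks be the maximal runs of cells on which $(\beta,l)$ is constant.

At a representative, the anchor is within $2\delta$ of $f$. The oscillation of $f$ on a cell is at most $Ld^{s/2}\delta$, so the anchor is valid. By (4), Proposition 2(b) and (3), the corresponding candidate satisfies
$$\|F-f\|_n^2\lesssim m^{-2/3}+\delta^2V(\delta).$$

**Step 3. The blocks are cheap.** The sequence $\beta_i$ is nondecreasing and has at most $|\mathcal Z|$ runs. On each run,
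$$nw_i=\min\{i-j_-,\ j_+-i\}$$
for two fixed indices $j_\pm$, possibly infinite. Hence $l_i$ first rises and then falls along the run, and has at most $2\Lambda$ constant pieces there.

Passing to the subsequence of representatives cannot add pieces, so $K\le2|\mathcal Z|\Lambda$. The blocks therefore have length $O(\delta^{-1}\log^2(2m))$. This is $O(m^{1/3})$ because $s<d$.

**Step 4. The offsets are cheap.** Let $\zeta_i=-\log\rho_{l_i}(k_i)$. If $k_i\ne0$, then $w_i\le D_i$, and so $l_i\le1+D_i/a$. It follows that
$$\zeta_i\le2^{1-l_i}+\frac{D_i}a+\mathbf 1\{k_i\ne0\}\big(1+\log(4k_i^2)\big).$$
We average the three terms over $i$.

For the first term, $l_i=l<\Lambda$ implies $w_i\le la$. By Proposition 2(b),
$$\frac1n\sum_i2^{-l_i}\lesssim2^{-\Lambda}+\sum_{l\ge1}2^{-l}l^2V(\delta)\lesssim\frac1m+V(\delta).$$

By (2), the second term has average at most $\nu/a\le V(\delta)$.

Since $k_i\neq0$ implies $|k_i|\ge2$, the third term is at most a constant times $\sum_{j\ge0}\mathbf 1\{|k_i|>2^j\}$. Moreover, $|k_i|>2^j$ implies $|f_i-g_i|>2^j\delta$. By Proposition 2(b) and (3), its average is
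$$\lesssim\sum_{j\ge0}T(2^j\delta)\lesssim\sum_{j\ge0}2^{-j/2}V(\delta)\lesssim V(\delta).$$

By Step 1, each input is a representative with probability $O(m\delta^2/n)$. The expected total length of the offsets is thus $O(m\delta^2V(\delta)+1)$.

**Step 5. Conclusion.** Averaging Lemma 3 over the representatives gives error $O(m^{-2/3}+\delta^2V(\delta))$. The term $a_0/\delta$ in $V(\delta)$ contributes $\delta a_0\lesssim m^{-2/3}$. This proves the bound for $d\ge2$.

For $d=1$ we must still allow $V_1$ in the minimum. Here $V_1(\delta)=\nu/h$, which is less than $V_0(\delta)$ only if $\nu<h^2/\delta$. In that case
$$\delta^2V_0(\delta)<\delta h=m^{-(1+s)/(1+2s)}\le m^{-2/3},$$
so the stated bound holds as well. ∎

### C.3 Lower bounds in Theorems 5 and 6

**Step 1. A reduction.** Consider a family $f_\sigma=f_0+\sum_j\sigma_j\psi_j\in\mathcal F$, where $\sigma_j\in\{0,1\}$ and the $\psi_j$ are nonzero on disjoint sets. Assouad's lemma (Tsybakov, 2009, Chapter 2) states the following. If changing any one coordinate of $\sigma$ changes the law of the data by at most $\alpha$ in total variation, then the minimax risk is at least $\frac{1-\alpha}8\sum_j\|\psi_j\|_P^2$.

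Let $X,X'\sim P$ be independent. Suppose that, for all $j$ and $\sigma$,
$$m\|\psi_j\|_P^2\le1,\qquad p_\sigma:=\Pr\big\{(f_\sigma(X)-f_\sigma(X'))(f_0(X)-f_0(X'))\le0\big\}\le\nu/8. \tag{10}$$
We claim that $\mathfrak M(P)\ge\frac1{32}\sum_j\|\psi_j\|_P^2$.

First suppose that the learner always receives the ranking by $f_0$, which is a function of the inputs. Neighbouring laws then have Kullback–Leibler divergence $m\|\psi_j\|_P^2/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now substitute a true ranking whenever the ranking by $f_0$ violates (1). This proxy satisfies Condition 1. By Markov's inequality, the substitution has probability at most $1/8$ under each $\sigma$. Hence $\alpha\le3/4$, which proves the claim.

Fix $\kappa=\min\{L/10,\ M/3,\ p_{\max}^{-1/2}\}$. The *tent* on a cube of side $b\le1$ and centre $c$ is
$$\psi(x)=\eta\,(1-2\|x-c\|_\infty/b)_+,\qquad\eta=\kappa b^s/4 .$$
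A sum of tents on equal cubes with disjoint interiors takes values in $[0,\eta]$ and is $(2\eta/b)$-Lipschitz. It is therefore $s$-Hölder with constant $\kappa/2$. If $B$ is the union of the cubes and $f_0(X)$ has no atoms, then
$$p_\sigma\le2\Pr\{X\in B,\ |f_0(X)-f_0(X')|\le\eta\}. \tag{11}$$

**Step 2. The terms $m^{-2/3}$ and $n^{-2s/d}$.** These bounds are due to Xu et al. We recall the arguments under Condition 3.

For the first, take $f_0=\kappa x_1$. Split the first coordinate into $q=\lceil m^{1/3}\rceil$ equal intervals. Let $\psi_j$ be the symmetric triangular function of $x_1$ with height $\kappa/(4q)$ on the $j$th interval. Every $f_\sigma$ is a strictly increasing function of $x_1$, so $p_\sigma=0$. Condition (10) holds, and the risk is $\gtrsim q^{-2}$.

For the second, take $f_0=\kappa x_1$ and put tents on all cubes of a grid of side $b=1/\lceil(2p_{\max}n)^{1/d}\rceil$. Supply the true ranking. Neighbouring hypotheses produce the same data unless an input falls in the cube where they differ. This has probability at most $1/2$, so Assouad's lemma gives risk $\gtrsim b^{2s}$.

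**Step 3. A Cantor staircase.** Let $K=2^k$ and $t\in[K^{-1/s},K^{-1}]$. Choose $\varrho\in[2^{-1/s},1/2]$ with $\varrho^k=t$. Starting from $[0,1]$, replace each interval by its two end subintervals of relative length $\varrho$, and do this $k$ times. Let $C$ be the distribution function of the uniform measure on the resulting $K$ intervals. It rises linearly by $1/K$ on each, and each has length $t$.

We check that $C$ is $s$-Hölder with constant $4$, using $\varrho^s\ge1/2$.

- An interval of length $x\in(\varrho^{j+1},\varrho^j]$, with $j<k$, meets the interiors of at most two intervals of generation $j$. Its mass is at most $2^{1-j}\le4\varrho^{(j+1)s}\le4x^s$.
- An interval of length $x\le t$ has mass at most $x/(Kt)\le(x/t)^s/K\le x^s$.

**Step 4. The lower bound in Theorem 5.** Take parameters $R\in[h,1]$ and $\omega\in[h,R^{1-s}\delta]$. Let $K$ be the least power of two with $K\ge R^s/\delta$, so that $K<2R^s/\delta$. Set $t=\min\{\omega/R,1/K\}$. Then
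$$K^{-1/s}\le t\le1/K,\qquad\omega/2\le Rt\le\omega .$$
With $r(x)=\|x\|_\infty$, define
$$f_0(x)=\kappa R^s\,C\big(2r(x)/R-1\big)+\kappa r(x).$$
This is a strictly increasing function of $r(x)$. It is bounded by $2\kappa$ and has Hölder constant at most $9\kappa$. Its steps are intervals $H_1,\dots,H_K\subseteq[R/2,R]$ of length $Rt/2$.

For each step $H_j$, consider the box
$$(\text{middle third of }H_j)\times[0,R/2]^{d-1},$$
on which $r(x)=x_1$. Let $b=RK^{-1/s}/6$, so that $b\le h$ and $b\asymp h$. Every side of the box is at least $b$. We can therefore fill at least a fraction $2^{-d}$ of it with cubes of side $b$.

Put a tent on each cube. Then $f_\sigma\in\mathcal F$, $m\|\psi_j\|_P^2\le mb^{2s+d}\le1$, and
$$\sum_j\|\psi_j\|_P^2\gtrsim\delta^2K\omega R^{d-1}\ge\delta\,\omega R^{d-1+s}. \tag{12}$$

If $r(X)$ lies in the middle third of $H_j$ and $r(X')\notin H_j$, then $|f_0(X)-f_0(X')|\ge\kappa R^s/(3K)>\eta$. Also $\Pr\{r(X)\in H_j\}\le p_{\max}dR^{d-1}\omega/2$. By (11),
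$$p_\sigma\le2K\big(p_{\max}dR^{d-1}\omega/2\big)^2\le p_{\max}^2d^2\,R^{2d-2+s}\omega^2/\delta .$$
So (10) holds whenever
$$R^{2d-2+s}\omega^2/\delta\le\nu':=\nu/(8p_{\max}^2d^2).$$
There are three cases.

- If $\nu'\ge h^2/\delta$, take $R=1$ and $\omega=\min\{\delta,\sqrt{\nu'\delta}\}$. Then (12) is $\gtrsim\delta^2\min\{1,V_0(\delta)\}$.
- If $h^{2d}\le\nu'<h^2/\delta$, take $\omega=h$ and $R=(\nu'\delta/h^2)^{1/(2d-2+s)}\in[h,1]$. The right side of (12) equals $\delta^2\big((\nu')^{d-1+s}/\delta^d\big)^{1/(2d-2+s)}\asymp\delta^2V_1(\delta)$.
- If $\nu'<h^{2d}$, then $\delta^2V_1(\delta)\lesssim\delta^2h^d=1/m$, which Step 2 already covers.

Together with Step 2, this proves the lower bound in Theorem 5.

**Step 5. The lower bound in Theorem 6.** Step 2, applied to the uniform distribution, gives the first two terms. For the third, take $p_{\max}=2$, assume $\nu>0$, and set
$$\nu'=\min\{\nu/48,\delta\},\qquad v=(\nu'/\delta)^{\frac{2s+d}{2d+3s}}\le1,\qquad b_0=(mv)^{-\frac1{2s+d}}.$$
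These choices give
$$v^2b_0^s=\nu',\qquad vb_0^{2s}=\delta^2(\nu'/\delta)^{\frac d{2d+3s}}=\frac{(mv)^{d/(2s+d)}}m .$$
If $mv<1$, the last quantity is at most $1/m$ and we are done. Otherwise let $b=1/(4\lceil1/b_0\rceil)\in[b_0/8,b_0]$.

Tile the half-cube $\{x_1\le1/2\}$ by cubes of side $b$. In each, keep only the concentric subcube of relative volume $v$. Let $P$ be uniform on the union of these subcubes and $\{x_1\ge1/2\}$. Its support has volume at least $1/2$.

Take $f_0=\kappa x_1$ and put tents on the tiles in $\{x_1\le1/4\}$. Each tent is at least $\eta/2$ on a fraction at least $2^{-d}$ of its subcube. Thus
$$m\|\psi_j\|_P^2\le mvb^{2s+d}\le1,\qquad\sum_j\|\psi_j\|_P^2\gtrsim vb_0^{2s}.$$

We have $P(B)\le v/2$. Given $X\in B$, the event in (11) confines the first coordinate of $X'$ to an interval of length at most $b^s/2$ inside $[0,1/2]$. This interval meets columns of tiles of total width at most $b^s/2+2b\le3b^s$. It therefore has probability at most $6vb^s$, and
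$$p_\sigma\le6v^2b^s\le6\nu'\le\nu/8 .$$
Step 1 completes the proof. ∎

### C.4 Proof of Corollary 7

Break ties in $\pi$ by index, and let $\tilde\pi$ agree with as many comparisons as possible. Let $\operatorname{inv}(\sigma)$ count the unordered pairs on which a permutation $\sigma$ differs from $\pi$.

For $\sigma$ to be selected, at least half of the comparisons on those pairs must be wrong. By Hoeffding's inequality, this has probability at most $e^{-2\lambda^2\operatorname{inv}(\sigma)}$. The identity $\sum_\sigma z^{\operatorname{inv}(\sigma)}=\prod_{j\le n}\frac{1-z^j}{1-z}$ then gives
$$\mathbb Ee^{\lambda^2\operatorname{inv}(\tilde\pi)}\le(1-e^{-\lambda^2})^{-n}.$$
By Jensen's inequality, (1) holds in expectation with $\nu=O_\lambda(1/n)$.

Put $x=d/s$. The last term in Theorem 6 is at most a constant times $E=n^{-x/(2x+3)}m^{-3/(2x+3)}$. Let $\vartheta=x^2/(4x+6)$, so that the first factor equals $(n^{-2/x})^\vartheta$.

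- If $x\le3$, then $n\ge m$ gives $E\le m^{-(x+3)/(2x+3)}\le m^{-2/3}$.
- If $\vartheta\ge1$, then $E\le n^{-2/x}$.
- Otherwise, $(x-1)(x-3)\ge0$ gives $\frac3{2x+3}\ge\frac23(1-\vartheta)$. Hence $E\le(n^{-2/x})^\vartheta(m^{-2/3})^{1-\vartheta}$.

In each case $E\le m^{-2/3}+n^{-2s/d}$. Noiseless comparisons are a special case of the model, so Step 2 of C.3 gives the lower bound. ∎

### C.5 Proof of Proposition 8

We may assume $m\ge2$. Let $m'=m/\log(2m)$ and $\delta'=(m')^{-s/(2s+d)}$. Split $S$ at random into $S_1$ and $S_2$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.

**The anchor.** Let $\theta$ average the labels of $S_1$ over grid cells of side $\asymp(\delta')^{1/s}$. There are $O(m)$ cells. With probability $1-O(1/m)$, each holds $\gtrsim(\delta')^{-2}\log(2m)$ labels. A Gaussian tail bound and a union bound then show that $\theta$ is valid with probability $1-O(1/m)$, for a tolerance $\tau$ equal to a large constant times $\delta'$. We use this as the only anchor.

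**The adapter.** Use nondecreasing vectors that are constant on consecutive groups of $\lceil n/m\rceil$ ranks and take values in a grid of spacing $(m')^{-1/3}$ in $[-M,M]$. The logarithm of their number is $O((m')^{1/3}\log(2m))$. The increments of $g$ sum to at most $2M$, so one of them satisfies $\|\gamma-g\|_n^2\lesssim(m')^{-2/3}+1/m$.

Give all these candidates equal length and minimise the squared loss on $S_2$. The loss is a sum over at most $m$ groups, and each term depends only on the value of $\gamma$ on that group. Dynamic programming therefore finds the best nondecreasing sequence in polynomial time.

**The risk.** Given $S_1$ and its labels, $S_2$ is uniform among the remaining indices. These number at least $n/2$, and under the original indexing their inputs are i.i.d. from $P$. Perform the final projection on these inputs, and apply Lemmas 3 and 4 to them.

Restricting to these indices at most doubles the approximation error in (4). By Proposition 2(b), the risk is
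$$\lesssim(m')^{-2/3}+n^{-2s/d}+(\delta')^2\min\{1,V(\delta')\}.$$
The calculation in Step 5 of C.2 puts this in the stated form. ∎
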